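\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,times}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bO}{\overline{\Omega}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\ws}{\overset{*}{\rightharpoonup}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\di}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A short solution of the Free Material Design problem\\ for the stationary heat equation}
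\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Q$ be a non-zero balanced heat source on a bounded Lipschitz domain, taken from the completion of measures in the geodesic Kantorovich norm. Lewi\'nski, Rybka and Zatorska-Goldstein showed that, under a bound on the total trace, an explicit rank-one tensor measure minimizes the thermal compliance. We give a short, self-contained proof of their theorem, based on the Hahn--Banach theorem and on expanding two squares. It needs neither a minimax theorem nor the structure theory of tangent measures. Two examples show how the definitions behind the statement must be read.
\end{abstract}

\section{Introduction}

\subsection{Background and an informal account of the result}

This note deals with the best use of a limited amount of anisotropic heat conducting material. The unknown is a conductivity tensor, which may be a singular measure. Its cost is its total trace, and the quantity to be minimized is the thermal compliance. Lewi\'nski, Rybka and Zatorska-Goldstein \cite[Theorem 3.1]{LRZ} solved this problem for a class of sources wider than measures. The material is placed along a heat flux of least mass and conducts only in the direction of that flux. This direction is the tangential gradient of a Kantorovich potential. Our purpose is to prove their theorem by elementary means.

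The link between optimal design and the Monge--Kantorovich problem is due to Bouchitt\'e, Buttazzo and Seppecher \cite{BBS,BBu}, as is the idea of building the optimal design from a minimal flux. Bo\l{}botowski and Lewi\'nski \cite{BL} carried it over to Free Material Design with loads that are measures. Bo\l{}botowski and Bouchitt\'e \cite[Proposition 2.2]{BBo} obtained the rank-one formula for a non-negative measure on a convex domain with a Dirichlet region. They use Ky Fan's minimax theorem and the optimality conditions of \cite{BBu}.

The proof in \cite{LRZ} also begins with a minimax theorem, followed by an optimization over the eigenvalues of the tensor. It then imports from Bouchitt\'e, Champion and Jimenez \cite{BCJ} the measurable field of tangent spaces to a measure, the description of the sources as divergences of tangent measures, integration by parts for Lipschitz functions, and the duality theorem for minimal fluxes. Later accounts of this theory are \cite{BBD} and \cite{AAB}. Our proof quotes none of these results.

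\subsection{The problem and the method of proof}

Let $\Omega\subset\R^N$ be open and bounded, with Lipschitz boundary. It need not be convex. We fix $\Lambda_0>0$ and a source $Q$ in the space $\cM_{0,1}(\bO)$ defined below. A tensor $C$ is \emph{admissible} if it is a finite measure on $\bO$ with values in the symmetric non-negative matrices and $\tr C(\bO)\le\Lambda_0$. The energy and the compliance are
\[
E(C,u)=\tfrac12\lb C,\nabla u\otimes\nabla u\rb-\lb Q,u\rb,
\qquad
J(C)=\sup_{u\in\cD}\big(-2E(C,u)\big),
\]
where $\cD=C_c^\infty(\R^N)$. The design problem is
\begin{equation}\label{Y}
Y=\inf\{J(C):\ C\text{ admissible}\}.
\end{equation}
A \emph{flux} is a finite $\R^N$-valued measure $p$ on $\bO$ with $-\di p=Q$, that is,
\begin{equation}\label{flux}
\int\nabla u\cdot dp=\lb Q,u\rb\qquad\text{for all }u\in\cD .
\end{equation}

We assume throughout that $Q$ vanishes on locally constant functions. This is automatic if $\Omega$ is connected, and in general no flux exists without it. We also assume $Q\neq0$, since the formula for the optimal tensor divides by the norm of $Q$. For $Q=0$ every admissible tensor is optimal.

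The proof of Theorem \ref{main} goes as follows. The Hahn--Banach theorem gives a flux $\sigma\mu$, $|\sigma|=1$, whose mass is the Kantorovich norm of $Q$. We approximate the Kantorovich potential by smooth functions $u_n$ with $|\nabla u_n|\le1$, and use this sequence twice. Expanding $|\nabla u_n-\sigma|^2$ shows that $\nabla u_n\to\sigma$ in $L^2_\mu$, which replaces the tangential calculus. Testing $J(C)$ with a multiple of $u_n$ gives the sharp lower bound for every $C$, which replaces the minimax theorem and the eigenvalue argument. A second square shows that the bound is attained.

The individual tools are known; our point is that they suffice. The second square is the computation that closes the proof in \cite{LRZ}. Strong $L^2_\mu$ convergence of smooth gradients is the device by which Ambrosio \cite{A} interprets the Monge--Kantorovich equation for measure data. The short arguments for the continuity of $Q$, the existence of a potential and the tangency of fluxes appear, for convex domains, in \cite[Propositions 2.2, 2.3 and 3.4]{BBD}. A similar use of the Hahn--Banach theorem is in \cite[Theorem 3.8]{BBD}.

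Two definitions need care. First, we understand $1$-Lipschitz functions in the geodesic sense. This is how they are used in \cite[Section 4]{LRZ}, although the list of notation there shows the Euclidean distance. Second, the sequences which define normal fields are equi-Lipschitz. This bound is not displayed in \cite{LRZ}, but it is used in the proof of \cite[Proposition 3.4]{BBD}. Section \ref{examples} shows that the theorem is false if either convention is dropped.

\subsubsection*{Notation}

Integrals are over $\bO$ unless indicated otherwise.
\begin{itemize}
\item $\Lip(\bO)$ is the space of Lipschitz functions on $\bO$, and $\Lip(u)$ is the Euclidean Lipschitz constant of $u$ on $\bO$.
\item $u_n\ws u$ means that $u_n\to u$ uniformly on $\bO$ and $\sup_n\Lip(u_n)<\infty$.
\item $\Lip_1(\bO)$ consists of those $u\in\Lip(\bO)$ with $|\nabla u|\le1$ a.e.\ in $\Omega$. Equivalently, $u$ is $1$-Lipschitz on every ball contained in $\Omega$.
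\item $\cM_0(\bO)$ is the space of finite signed measures $\nu$ on $\bO$ with $\nu(\bO)=0$. Its closure in the dual of $\Lip(\bO)/\R$ is $\cM_{0,1}(\bO)$.
\item $\|Q\|_1=\sup\{\lb Q,u\rb: u\in\Lip_1(\bO)\}$ is the Kantorovich norm.
\end{itemize}

\section{Auxiliary results}

We use two textbook properties of a bounded open set with Lipschitz boundary.
\begin{itemize}
\item[(L1)] It has finitely many components, and their closures are disjoint. In each of them the geodesic distance is at most a constant times the Euclidean one. In particular, a uniformly bounded subset of $\Lip_1(\bO)$ is equi-Lipschitz.
\item[(L2)] There are finitely many open sets $U_i$ covering $\bO$, and vectors $z_i$, such that $x+\varepsilon z_i\in\Omega$ whenever $x\in U_i\cap\bO$ and $0<\varepsilon<1$ (the segment property).
\end{itemize}

\subsection{Approximation by smooth functions}

The first statement is the classical smoothing by translation and convolution, cf.\ \cite[Chapter 3]{AF}.

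\begin{proposition}\label{smooth}
For every $u\in\Lip_1(\bO)$ there are $u_n\in\cD$ such that $|\nabla u_n|\le1$ on $\bO$ and $u_n\ws u$.
\end{proposition}

\begin{proof}
Take $0\le\varphi_i\in C_c^\infty(U_i)$ with $\sum_i\varphi_i=1$ near $\bO$. Put $K_i=\bO\cap\supp\varphi_i$ and extend $u$ by zero. For $0<\varepsilon<1$ the compact sets $K_i+\varepsilon z_i$ lie in $\Omega$. Let $\rho$ be a standard mollifier whose radius is less than $\varepsilon$ and less than their distances to $\partial\Omega$. The functions $w_i(x)=(\rho*u)(x+\varepsilon z_i)$ satisfy
\[
|\nabla w_i|\le1,\qquad |w_i-u|\le(1+|z_i|)\Lip(u)\,\varepsilon\qquad\text{on }K_i .
\]
Hence $v_\varepsilon=\sum_i\varphi_iw_i\in\cD$ tends to $u$ uniformly on $\bO$ as $\varepsilon\to0$. Since $\sum_i\nabla\varphi_i=0$ on $\bO$, we have there
\[
|\nabla v_\varepsilon|=\Big|\sum_i\varphi_i\nabla w_i+\sum_i(w_i-u)\nabla\varphi_i\Big|\le1+c\varepsilon,
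\]
with $c$ independent of $\varepsilon$. Take $u_n=v_\varepsilon/(1+c\varepsilon)$ with $\varepsilon=2^{-n}$. This sequence is equi-Lipschitz by (L1).
\end{proof}

\begin{proposition}\label{cont}
If $Q\in\cM_{0,1}(\bO)$ and $u_n\ws u$, then $\lb Q,u_n\rb\to\lb Q,u\rb$.
\end{proposition}

\begin{proof}
Given $\varepsilon>0$, choose $\nu\in\cM_0(\bO)$ within distance $\varepsilon$ of $Q$. Then
\[
|\lb Q,u_n-u\rb|\le|\nu|(\bO)\max_{\bO}|u_n-u|+\varepsilon\Lip(u_n-u).
\]
Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

Thus an element of $\cM_{0,1}(\bO)$ is determined by its values on $\cD$. For a flux $p$ and a Lipschitz function $u$, the symbol $\lb-\di p,u\rb$ therefore means $\lb Q,u\rb$.

\subsection{The tangential gradient}

Here we only define the remaining symbols in the theorem. Let $\mu$ be a finite non-negative measure on $\bO$. The space of \emph{normal fields} is
\[
\cN=\big\{\xi\in L^\infty_\mu(\bO;\R^N):\ \nabla v_n\to\xi\text{ weakly* in }L^\infty_\mu\text{ for some }v_n\in\cD\text{ with }v_n\ws0\big\}.
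\]
A field $\sigma\in L^1_\mu(\bO;\R^N)$, and also the measure $\sigma\mu$, is called \emph{tangent} if $\int\sigma\cdot\xi\,d\mu=0$ for all $\xi\in\cN$. Let $P_\mu$ be the orthogonal projection of $L^2_\mu(\bO;\R^N)$ onto its closed subspace of tangent fields.

Let $u\in\Lip(\bO)$. By Proposition \ref{smooth} and scaling, there are $u_n\in\cD$ with $u_n\ws u$. Along a subsequence, $\nabla u_n$ has a weak* limit $\xi$ in $L^\infty_\mu$. We set
\begin{equation}\label{grad}
\nabla_\mu u=P_\mu\xi,
\qquad\text{and}\qquad
\lb\sigma\mu,\nabla u\rb=\int\sigma\cdot\nabla_\mu u\,d\mu\quad\text{for tangent }\sigma .
\end{equation}
Any two such limits $\xi$ differ by an element of $\cN$, which $P_\mu$ annihilates. So $\nabla_\mu u$ does not depend on the choices made.

\begin{remark}
This is the tangential gradient of \cite{BCJ,LRZ}. There, $T_\mu(x)$ is the field of subspaces whose integrable sections are the tangent fields, so $P_\mu$ acts as the pointwise projection onto $T_\mu(x)$. The operator $\nabla_\mu$ is then the extension of $u\mapsto P_\mu\nabla u$ by weak* continuity along sequences $u_n\ws u$, which is \eqref{grad}. We shall not need the spaces $T_\mu(x)$.
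\end{remark}

\section{Main results}

As in \cite{LRZ}, let $\Sigma_Q$ be the set of tangent fluxes. Two propositions provide the potential and the flux from which the optimal tensor is built.

\begin{proposition}\label{potential}
There is $\hat u\in\Lip_1(\bO)$ such that
\begin{equation}\label{max}
\lb Q,\hat u\rb=\max_{u\in\Lip_1(\bO)}\lb Q,u\rb=\|Q\|_1 .
\end{equation}
In particular, $0<\|Q\|_1<\infty$.
\end{proposition}

\begin{proof}
It suffices to consider those $u\in\Lip_1(\bO)$ which vanish at a fixed point of each component of $\Omega$. By (L1) and the Arzel\`a--Ascoli theorem, they form an equi-Lipschitz compact subset of $C(\bO)$. On this set $Q$ is continuous, by Proposition \ref{cont}. The maximum is positive because $Q\ne0$.
\end{proof}

For any maximizer $\hat u$, Propositions \ref{smooth} and \ref{cont} give a sequence with
\begin{equation}\label{un}
u_n\in\cD,\qquad|\nabla u_n|\le1\ \text{ on }\bO,\qquad u_n\ws\hat u,\qquad\lb Q,u_n\rb\to\|Q\|_1 .
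\end{equation}

\begin{proposition}\label{minflux}
If $\sigma\mu$ is a flux, then $\sigma$ is tangent. Moreover, the following minimum is attained:
\begin{equation}\label{min}
\min_{p\in\Sigma_Q}|p|(\bO)=\|Q\|_1 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\xi\in\cN$, with $v_n$ as in the definition of $\cN$. By \eqref{flux} and Proposition \ref{cont},
\[
\int\sigma\cdot\xi\,d\mu=\lim_n\int\sigma\cdot\nabla v_n\,d\mu=\lim_n\lb Q,v_n\rb=0 .
\]
So $\sigma$ is tangent, and $\Sigma_Q$ is the set of all fluxes.

For $u\in\cD$ we have $|\lb Q,u\rb|\le\|Q\|_1\max_{\bO}|\nabla u|$. Hence $\nabla u|_{\bO}\mapsto\lb Q,u\rb$ is a well defined linear functional of norm at most $\|Q\|_1$ on a subspace of $C(\bO;\R^N)$. The Hahn--Banach and Riesz theorems represent it by a measure $p$ with $|p|(\bO)\le\|Q\|_1$, and this $p$ is a flux. Conversely, every flux $p$ satisfies $|p|(\bO)\ge\int\nabla u_n\cdot dp=\lb Q,u_n\rb\to\|Q\|_1$, by \eqref{un}.
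\end{proof}

We can now prove the theorem of Lewi\'nski, Rybka and Zatorska-Goldstein.

\begin{theorem}\label{main}
Let $\Omega\subset\R^N$ be a bounded open set with Lipschitz boundary, and let $\Lambda_0>0$. Let $Q\in\cM_{0,1}(\bO)$ be non-zero and vanish on locally constant functions. Take any maximizer $\hat u$ in \eqref{max} and any minimizer $\check p$ in \eqref{min}, and write $\check p=\sigma\mu$ with $\mu=|\check p|$.
\begin{enumerate}
\item We have $\sigma=\nabla_\mu\hat u$ $\mu$-a.e., and
\[
|\check p|(\bO)=\lb-\di\check p,\hat u\rb=\lb\check p,\nabla\hat u\rb .
\]
\item The tensor
\[
\hat C=\frac{\Lambda_0}{\|Q\|_1}\,\nabla_\mu\hat u\otimes\nabla_\mu\hat u\;\mu
\]
is admissible and solves \eqref{Y}, with $Y=J(\hat C)=\|Q\|_1^2/\Lambda_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u_n$ be as in \eqref{un}. We know that $|\sigma|=1$ $\mu$-a.e.\ and $\mu(\bO)=\|Q\|_1$. Expanding the square and using \eqref{flux}, we get
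\begin{equation}\label{sq1}
\int|\nabla u_n-\sigma|^2\,d\mu\le2\|Q\|_1-2\lb Q,u_n\rb\longrightarrow0 .
\end{equation}
Hence $\xi=\sigma$ in \eqref{grad}. As $\sigma$ is tangent, $\nabla_\mu\hat u=P_\mu\sigma=\sigma$. Consequently
\[
\lb\check p,\nabla\hat u\rb=\int|\sigma|^2\,d\mu=|\check p|(\bO)=\|Q\|_1=\lb Q,\hat u\rb=\lb-\di\check p,\hat u\rb,
\]
which proves part 1.

Put $t=\|Q\|_1/\Lambda_0$. By part 1, $\hat C=t^{-1}\sigma\otimes\sigma\,\mu$. This tensor is non-negative and has total trace $\Lambda_0$, so it is admissible. For $u\in\cD$, formula \eqref{flux} gives
\begin{equation}\label{sq2}
-2E(\hat C,u)=\int\Big(2\,\sigma\cdot\nabla u-\frac{(\sigma\cdot\nabla u)^2}{t}\Big)d\mu
=t\|Q\|_1-\frac1t\int(\sigma\cdot\nabla u-t)^2\,d\mu .
\end{equation}
Thus $J(\hat C)\le t\|Q\|_1$. On the other hand, a symmetric non-negative matrix $A$ satisfies $Az\cdot z\le\tr A$ for $|z|\le1$. So for every admissible $C$,
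\[
J(C)\ge-2E(C,tu_n)\ge2t\lb Q,u_n\rb-t^2\Lambda_0\longrightarrow t\|Q\|_1 .
\]
Therefore $Y=J(\hat C)=t\|Q\|_1$, which proves part 2.
\end{proof}

The temperature in the optimal body, found in \cite[Proposition 3.3]{LRZ}, follows at once. For a Lipschitz function $u$, the energy $E(\hat C,u)$ is computed with $\nabla_\mu u$ in place of $\nabla u$.

\begin{proposition}
In the setting of Theorem \ref{main}, the function $\tilde u=\frac{\|Q\|_1}{\Lambda_0}\hat u$ satisfies
\[
\hat C\,\nabla_\mu\tilde u=\check p,\qquad E(\hat C,\tilde u)=\inf_{u\in\cD}E(\hat C,u).
\]
\end{proposition}

\begin{proof}
With $t$ as above, $\nabla_\mu\tilde u=t\sigma$. This gives the first identity, and also
$E(\hat C,\tilde u)=\frac t2\|Q\|_1-t\|Q\|_1=-\frac12J(\hat C)$.
\end{proof}

\section{Examples}\label{examples}

The examples below play no part in the proof. They show that the two conventions adopted in the Introduction are forced by the statement. The first one uses the data of \cite[Example 4.1]{LRZ}.

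\begin{example}
Let $\Omega=(-1,1)^2\setminus\{|x_2|\le-x_1/2\}$ and $Q=\delta_A-\delta_B$, where $A=(-\frac12,\frac12)$ and $B=(-\frac12,-\frac12)$. If $\Lip_1(\bO)$ were defined by the Euclidean distance, the equality $|\check p|(\bO)=\lb-\di\check p,\hat u\rb$ would fail.
\end{example}

\begin{proof}
The Euclidean maximum is $|A-B|=1$. The function $u=\sgn(x_2)\,(|x_2|-x_1)^+/\sqrt2$ is Lipschitz on $\bO$, with $|\nabla u|\le1$ a.e.\ in $\Omega$ and $\lb Q,u\rb=\sqrt2$. By \eqref{min}, every flux has mass at least $\sqrt2$.
\end{proof}

\begin{remark}
No true case of the Euclidean statement is lost. If the Euclidean maximum equals $\|Q\|_1$, as it does for convex $\Omega$, then every Euclidean maximizer solves \eqref{max} and Theorem \ref{main} applies to it. Otherwise that maximum is smaller than $\|Q\|_1$, and part 1 fails as above.
\end{remark}

\begin{example}
Let $F\subset\Omega=(0,1)$ be a compact nowhere dense set of positive Lebesgue measure, and let $\lb Q,u\rb=\int_Fu'\,dx$. If the definition of $\cN$ required only that $v_n\to0$ uniformly, in place of $v_n\ws0$, the equality $\sigma=\nabla_\mu\hat u$ would fail.
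\end{example}

\begin{proof}
Take $g_k\in C_c^\infty(\Omega)$ converging to $\chi_F$ in $L^1$. The measures $-g_k'\,dx\in\cM_0(\bO)$ converge to $Q$, so $Q\in\cM_{0,1}(\bO)$. The only flux is $\chi_F\,dx$, so that $\mu=\chi_F\,dx$ and $\sigma=1$.

Cover $F$ by finitely many disjoint intervals $[a_j,b_j]$ of length less than $1/n$. Choose smooth functions $0\le\psi_j\le1$, equal to $1$ near $[a_j,b_j]$, with disjoint supports of diameter less than $2/n$. Then $v_n(x)=\sum_j(x-a_j)\psi_j(x)$ satisfies $|v_n|\le2/n$, and $v_n'=1$ on $F$. Thus $\sigma$ would be a non-zero normal field, whereas $\nabla_\mu\hat u$ is orthogonal to all normal fields.
\end{proof}

\end{document}
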